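# Maximally Permissive Strategy Templates for Mean-Payoff Parity and Energy Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantitative strategy templates (QaSTels) of Anand et al. capture all winning strategies of an energy game and all finite-memory winning strategies of a mean-payoff game. Their combination with qualitative objectives can miss winning nodes. This paper introduces *renewable strategy templates* (ReSTels). They capture exactly the winning strategies, of any memory, for the conjunction of a parity objective with any number of limsup mean-payoff objectives.

A ReSTel is a polynomial-size table of integer thresholds on edges. It is used with a *credit plan*, which replaces the initial credit of a QaSTel. For a finite-memory strategy the plan is one integer. In general it involves countable ordinals, and we prove that no Borel parametrization by integer sequences can replace them. Variants capture exactly the winning strategies for parity with one liminf mean-payoff objective, and for parity with one energy objective. All these templates can be computed in polynomial time with an oracle for one-dimensional mean-payoff parity games. For a co-Büchi objective with $k$ limsup mean-payoff objectives and weights bounded by $W$, time $O(k|V||E|W)$ suffices without an oracle.

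## 1 Introduction

Games on finite graphs model a controller that must meet a specification against every behaviour of its environment. Specifications often combine a task, such as patrolling a building, with constraints on resources, such as battery charge or throughput. A single winning strategy is of limited use when a planned move turns out to be blocked at runtime. A *strategy template* instead tells the controller which moves are currently acceptable and leaves the choice among them open.

Anand, Nayak, Raha, Sağlam and Schmuck [1] introduced such templates for quantitative objectives. Their QaSTels activate an edge when the current credit reaches a threshold. For a game with $n$ nodes, $m$ edges and weights bounded by $W$, their main result is a winning QaSTel computable in time $O(nmW)$. It captures all winning strategies for an energy objective, and all finite-memory winning strategies for a mean-payoff objective.

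This leaves three gaps. Some winning mean-payoff strategies are not captured. For several mean-payoff objectives, their method returns a strategy but no template. For mixed objectives their templates can miss winning nodes, already in the co-Büchi case, and they regard maximal templates for general parity objectives as out of reach [1, Sect. 6].

We close these gaps by allowing the credit to be renewed when the play makes progress. Our contributions are the following.

(i) For a parity objective together with $k$ limsup mean-payoff objectives, we construct a polynomial-size template that a strategy follows *if and only if* it is winning (Theorem 3). Its synthesis reduces in polynomial time to solving one-dimensional mean-payoff parity games.

(ii) In the co-Büchi case, we compute a template with this property in time $O(knmW)$ (Theorem 4). The incomplete algorithm of [1] takes time $O(n^2m+nmW)$ for $k=1$.

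(iii) We obtain the same equivalence for parity with one liminf mean-payoff objective, using additional runtime counters (Theorem 5). We also obtain it for energy parity games with any fixed initial credit, using piecewise affine thresholds (Theorem 6).

(iv) Our notion of following a template quantifies over a credit plan, where [1] quantifies over an integer. One integer still suffices for each finite-memory strategy. We prove that a richer parameter is unavoidable in general, and that the number of thresholds per edge in (i) is optimal (Theorem 7).

All proofs are in the appendix.

**Related Work.** Templates for parity games were introduced in [2] and have been adapted to shielding [3], concurrent games [4] and stochastic games [19]. Bernet, Janin and Walukiewicz [5] use bounded counters to capture all winning parity strategies of a given memory size. Our constant plans extend that idea. We know of no earlier template that captures all winning strategies of mean-payoff, mean-payoff parity or energy parity games.

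Our credits combine signatures and progress measures for parity [15,16] with energy progress measures [8]. Serving limsup objectives in turn comes from [20]. Our modes are the leaves of a Zielonka tree, and their lower bound adapts [14]; see [9] for the link between memory and ordered measures. Our rankings are a form of the strategy decompositions of Daviaud, Jurdziński and Lazić [13]. They define progress measures only for the opponent, because the player with the conjunctive objective needs memory. Theorem 1 can be read as a least progress measure for that player. Section 6 builds on the good-for-energy strategies of [10], and Theorem 4 uses amortization in the style of [11].

Mean-payoff games are now solvable in polynomial time (see [12]), and a recent preprint solves mean-payoff parity games in quasipolynomial time [18]. These results concern solving games rather than permissiveness. We use them as black boxes and do not improve them.

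## 2 Preliminaries

We write $[a;b]=\{a,\dots,b\}$. Tuples are ordered lexicographically, and $\infty$ lies above all tuples.

**Games.** A game graph $G=(V,E)$ has $n$ nodes $V=V_0\uplus V_1$ and $m$ edges. Player $i$ moves at $V_i$, and every node has an outgoing edge. *Plays* are infinite paths and *histories* are finite paths. The prefix of a play $\rho$ with $t$ edges is $\rho[0;t]$. A *strategy* of Player 0 assigns an outgoing edge to each history ending in $V_0$. It has *memory $M$* if an automaton with $M$ states implements it.

Edges carry a priority $p(e)\in[0;d]$, where $d\le 2m$, and weights $w_1(e),\dots,w_k(e)\in[-W;W]$, where $k,W\ge1$. We put $h=\lfloor d/2\rfloor$. We allow parallel edges. Subdividing edges gives an equivalent simple graph with priorities on nodes.

**Objectives.** A play $\rho$ satisfies

- $\mathit{Parity}$ if the largest priority seen infinitely often is even;
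- $\mathit{En}_x(w)$ if $x+w(\rho[0;t])\ge0$ for all $t$;
- $\mathit{MP}(w)$ if $\limsup_t w(\rho[0;t])/t\ge 0$, as in [1];
- $\mathit{MP}_{\inf}(w)$ if the same holds with $\liminf$.

Unless stated otherwise, the objective is
$$\Phi=\mathit{Parity}\wedge \mathit{MP}(w_1)\wedge\dots\wedge \mathit{MP}(w_k)$$
and $U$ is its winning region. A strategy is *winning* if it wins from every node of $U$. Its plays from $U$ then stay in $U$. *The oracle* decides the winner of games with objective $\mathit{Parity}\wedge \mathit{MP}_{\inf}(w)$ and binary weights.

**Local Games.** A *local game* declares each edge *inner*, *exit* or *forbidden*. Play stops at the first edge that is not inner, and Player 0 wins if that edge is an exit. A play that never stops is judged by the objective. An energy constraint applies along all inner edges taken. To obtain an ordinary game, redirect exits with weight $0$ to a winning sink, and forbidden edges to a losing sink.

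A *solution* of a local game for $w$ is a function $f:V\to\mathbb N\cup\{\infty\}$ with the following property. If $f(u)<\infty$, then some edge $e=(u,v)$ (for $u\in V_0$), or every such edge (for $u\in V_1$), is an exit or is inner with $f(v)\le f(u)+w(e)$.

**Known Results.** We use the following facts.

- **(K1)** [6,8] The least solution gives the least winning initial credits for the energy objective. It is finite exactly where Player 0 wins $\mathit{MP}(w)$. If that set is $D$, the finite values are at most $(|D|-1)W$. Value iteration finds the least solution at a cost of $O(\deg v)$ per increase of a value $f(v)$.
- **(K2)** [10] If Player 0 wins an energy parity game from a node with some credit, then a credit of $O(mW)$ suffices. Deciding whether she does reduces in polynomial time to the oracle.
- **(K3)** [7] Where Player 0 does not win $\mathit{Parity}\wedge \mathit{MP}_{\inf}(w)$, Player 1 has a positional strategy all of whose plays violate it.
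- **(K4)** [15] In a parity game, one positional strategy wins from the whole winning region.

## 3 Renewable Strategy Templates (ReSTels)

It is suggested in [1, Remark 3] that parity can be treated as one more mean-payoff objective. This fails in conjunctions. Consider one Player 0 node with a loop of priority 0 and weight $-1$, and a loop of priority 1 and weight $0$. Player 0 loses $\mathit{Parity}\wedge\mathit{MP}(w)$. Yet ever longer alternating blocks of the two loops satisfy both $\mathit{MP}(w)$ and the mean-payoff encoding of parity. We therefore keep separate counters for priorities.

**Modes and Credits.** A *mode* is a pair $q=(j,i)\in[0;h]\times[1;k]$, and $j$ is its *level*. In this mode the controller works on $w_i$ and disregards priorities up to $2j$. A *credit* of mode $(j,i)$ is a tuple
$$c=(y_h,\dots,y_j;\,x),$$
where the $y_\ell$ are countable ordinals and $x\in\mathbb N$. The digit $y_\ell$ pays for priority $2\ell+1$, and $x$ pays for $w_i$. We write $c_{\ge\ell}=(y_h,\dots,y_\ell)$, which is empty for $\ell=h+1$.

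A play starts in mode $(0,1)$ and is divided into *phases*. Let $\tau$ be the starting time of the current phase, initially $0$. Consider a step along an edge $e$, taken in mode $(j,i)$ and ending at time $t$. Put $\ell=\lfloor p(e)/2\rfloor$. The *milestone test* is
$$t\ge2\tau\quad\text{and}\quad w_i(\rho[0;t])\ge-\frac{t}{\tau+1}.\tag{1}$$
The table gives the type of the step and the next mode. It also says when a credit $c'$ of the next mode, with last entry $x'$, *may follow* $c$.

| type | condition | next mode | $c'$ may follow $c$ if |
|---|---|---|---|
| odd | $p(e)>2j$ is odd | $(j,i)$ | $c'_{\ge\ell}<c_{\ge\ell}$ |
| even | $p(e)>2j$ is even | $(\ell,1)$ | $c'_{\ge\ell}\le c_{\ge\ell}$ |
| milestone | $p(e)\le2j$, (1) holds | $(j,i+1)$ if $i<k$, else $(0,1)$ | $c'_{\ge j}\le c_{\ge j}$ |
| plain | $p(e)\le2j$, (1) fails | $(j,i)$ | $(c'_{\ge j};x')\le(c_{\ge j};x+w_i(e))$ |

Every step that is not plain starts a new phase, with $\tau:=t$. Entries of $c'$ that the rule leaves unconstrained are thereby renewed. Two properties can be read off the table.

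- **(M)** If $c'$ may follow $c$, then every credit $\le c'$ may follow every credit $\ge c$.
- **(S)** Let a step of priority $p$ start at level at most $\ell$, and let $\lambda=\max(\ell,\lfloor p/2\rfloor)$. The step ends at level at most $\lambda$. If $c'$ may follow $c$, then $c'_{\ge\lambda}\le c_{\ge\lambda}$, strictly if $p=2\lambda+1$.

The rules force the objective to hold as long as the credit lasts.

**Lemma 1.** *Let a play start in any mode. If it has credits $c_0,c_1,\dots$ such that each $c_{t+1}$ may follow $c_t$, then it satisfies $\Phi$.*

A template tells the controller which edges will make the credit last.

**Definition 1 (ReSTel).** A *ReSTel* $a$ assigns to each mode $q$ and edge $e$ an *activation value* $a(q,e)$. This is either $\infty$ or a credit of mode $q$ with integer entries. We write $B$ for the largest integer entry. For a node $v$, let $a(q,v)$ be the minimum (if $v\in V_0$) or maximum (if $v\in V_1$) of $a(q,e)$ over the edges leaving $v$.

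**Definition 2 (Following a ReSTel).** A *plan* is a sequence $A_0\subseteq A_1\subseteq\cdots$ of finite sets of countable ordinals with $[0;B]\subseteq A_0$. The *constant plan $C$* has $A_t=[0;C]$ for all $t$.

A plan determines the credits along a play. The credit $c_0$ is the greatest one with entries in $A_0$. The credit $c_{t+1}$ is the greatest one with entries in $A_{t+1}$ that may follow $c_t$, if there is one. An edge $e$ is *active* at time $t$, in mode $q_t$, if $c_t$ exists and $a(q_t,e)\le c_t$.

A strategy *follows* $a$ if, for some plan, it chooses only active edges in all its plays from $U$.

**Definition 3 (Winning and Maximally Permissive).** A ReSTel is *winning from $v$* if the following holds under every plan. In each play from $v$, an active edge is available to Player 0 as long as she has chosen only active edges, and the play satisfies $\Phi$ if she always does so. A ReSTel is *winning* if it is winning from all of $U$. It is *maximally permissive* if every winning strategy follows it.

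For example, take one Player 0 node with loops of weights $0$ and $-1$. Taking the negative loop at steps $1,4,9,\dots$ wins $\mathit{MP}(w)$ but exhausts every initial credit, so the optimal QaSTel excludes this strategy. Here a phase starting at time $\tau$ ends by time $(\tau+1)^2$ and costs at most $\tau+1$. The plan $A_t=[0;t+1]$ pays for it.

A local condition ensures that a ReSTel is winning.

**Definition 4 (Closed ReSTel).** A ReSTel is *closed* if the following holds whenever $a(q,e)$ is finite, where $e=(u,v)$. For each step type compatible with $q$ and $p(e)$, with next mode $q'$, the value $a(q',v)$ is finite and may follow $a(q,e)$. Both outcomes of test (1) count as compatible.

**Proposition 1.** *A closed ReSTel is winning from every node $v$ with $a((0,1),v)<\infty$.*

## 4 Synthesizing ReSTels

We first compute the priority digits of the activation values. The last entries then come from ordinary energy games.

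**Rankings.** Given $r:U\to\mathbb N^{h+1}$, write $r_{\ge j}(v)=(r_h(v),\dots,r_j(v))$. For $j\in[0;h+1]$ we define a local game $\Gamma_j$, which depends only on $r_{\ge j}$. Let $e=(u,v)$ have both ends in $U$, and put $\lambda=\max(j,\lfloor p(e)/2\rfloor)$.

- The edge is inner if $p(e)\le2j$ and $r_{\ge j}(v)=r_{\ge j}(u)$.
- It is an exit if $r_{\ge\lambda}(v)<r_{\ge\lambda}(u)$, or if these tuples are equal and $p(e)>2j$ is even.

All other edges are forbidden. Thus $\Gamma_{h+1}$ is the game restricted to $U$, and Player 0 wins it from all of $U$.

We define the digits for $j=h,\dots,0$ in turn. For $Z\subseteq U$, obtain $\Gamma_j[Z]$ from $\Gamma_{j+1}$ in two steps. First, inner edges that have priority $2j+2$ or end in $Z$ become exits. Second, the remaining inner edges of priority $2j+1$ become forbidden. Put $Z_{-1}=\emptyset$ and
$$Z_s=\{v\in U:\text{Player 0 wins }\Gamma_j[Z_{s-1}]\text{ from }v\},\qquad r_j(v)=\min\{s:v\in Z_s\}.$$

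**Lemma 2.** *Suppose Player 0 wins $\Gamma_{j+1}$ from all of $U$.*

*(a) For every $Z\subsetneq U$, she wins $\Gamma_j[Z]$ from some node of $U\setminus Z$.*

*(b) We have $Z_{n-1}=U$, and she wins $\Gamma_j$ from all of $U$.*

*Both claims also hold for the energy parity objective, with "wins" meaning "wins with some finite credit" and $U$ the corresponding region.*

**ReSTel Extraction.** For $q=(j,i)$, let $f_q$ be the least solution of $\Gamma_j$ for $w_i$. By Lemma 2 and (K1), $f_q\le(n-1)W$ on $U$. For $e=(u,v)$, put $a^*(q,e)=\infty$ if $v\notin U$. Otherwise put
$$a^*(q,e)=\begin{cases}\big(r_{\ge j}(v);\ \max(f_q(v)-w_i(e),0)\big)&\text{if }p(e)\le2j,\\ \big(r_{\ge\ell}(v),0,\dots,0;\ 0\big)&\text{if }p(e)=2\ell>2j,\\ \big(r_{\ge\ell+1}(v),\,r_\ell(v)+1,0,\dots,0;\ 0\big)&\text{if }p(e)=2\ell+1>2j.\end{cases}\tag{2}$$
We call $a^*$ the *optimal ReSTel*. For $k=1$ and $d=0$, its last entries are the edge-optimal values that define the optimal QaSTel of [1].

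**Theorem 1.** *The ReSTel $a^*$ is closed and winning. Every closed ReSTel $a$ satisfies $a(q,e)\ge a^*(q,e)$ for all $q$ and $e$.*

**Maximal Permissiveness.** Under a winning strategy every phase ends, so König's lemma bounds its cost. Ordinal signatures bound the use of odd priorities. Together they supply a plan.

**Theorem 2.** *Let $a$ be a ReSTel that is finite, in every mode, on all edges ending in $U$. Then $a$ is maximally permissive. A winning strategy with memory $M$ follows $a$ under every constant plan $C\ge B+nMW$.*

**Complexity.** To solve the local games, we let Player 1 select the weight function and charge him for changing it.

**Lemma 3.** *With the oracle, one can compute in polynomial time (a) the winning region of a game with objective $\Phi$, and (b) the least winning credits of an energy parity game.*

Computing $a^*$ requires at most $(h+1)n$ winning regions and the least credits of $k(h+1)$ energy games. Theorems 1 and 2 and Lemma 3 therefore give our main result.

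**Theorem 3.** *For the objective $\mathit{Parity}\wedge\bigwedge_{i\le k}\mathit{MP}(w_i)$, with limsup mean payoffs, the optimal ReSTel has the following properties.*

1. *It is winning and maximally permissive. In particular, a strategy is winning if and only if it follows the ReSTel.*
2. *A winning strategy with memory $M$ follows it under the constant plan $(M+1)nW$.*
3. *It has $k(h+1)$ activation values per edge. Each finite value consists of at most $h+2$ integers in $[0;nW]$.*
4. *It is computable in polynomial time with the oracle.*

By [18], an oracle query of length $L$ can be answered in time $2^{O(\log^2L)}$. The same bound, in terms of the input length, therefore holds for synthesis. Other $\omega$-regular objectives are covered by taking the product with a deterministic parity automaton.

## 5 Applications of ReSTels

### 5.1 Mean-Payoff co-Büchi Games

Proposition 1 and Theorem 2 do not need the least ranking. For priorities $0$ and $1$, we can therefore add any winning set as the next layer and charge the work to its size.

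**Theorem 4.** *If $d\le1$, a winning and maximally permissive ReSTel for $\Phi$, with $B\le nW$, can be computed in time $O(knmW)$.*

This ReSTel need not be the optimal one. For $k=1$, the bound equals that of [11] for finding the winning region. For $d=0$, it equals that of [1, Theorem 5] for finding one strategy.

### 5.2 Liminf Mean Payoff

The two definitions of mean payoff have different sets of winning strategies. For $k=1$, the same table serves both once we add a *guard* to Definition 2.

For each $s\ge1$, the guard creates a counter at time $s$ with value $\max A_s$. An *$s$-alarm* is a time $t>s$ with $w(\rho[0;t])<-t/s$. At such a time, the counter is replaced by the greatest element of $A_t$ below it. The first time this is impossible for some counter, the plan is *frozen*: the current set $A_t$ replaces all later ones. The guard has no effect on constant plans.

**Theorem 5.** *For $k=1$, the optimal ReSTel with the guard is winning and maximally permissive for $\mathit{Parity}\wedge\mathit{MP}_{\inf}(w)$.*

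## 6 Combining ReSTels with Energy Objectives

For $\mathit{Parity}\wedge\mathit{En}_{x_0}(w)$, the energy level $x_t=x_0+w(\rho[0;t])$ cannot be renewed. We therefore drop the modes and let the thresholds depend on the energy level.

A credit is now a tuple $y=(y_h,\dots,y_0)$. Along an edge $e$ with $\ell=\lfloor p(e)/2\rfloor$, the credit $y'$ may follow $y$ if $y'_{\ge\ell}\le y_{\ge\ell}$, strictly if $p(e)$ is odd. Property (M) still holds.

An *energy ReSTel* is a function $\mu:V\times\mathbb Z\to[0;B]^{h+1}\cup\{\infty\}$ that is non-increasing in its second argument. An edge $e=(u,v)$ is active at time $t$ if $\mu(v,x_t+w(e))$ is finite and may follow the current credit. Definitions 2 and 3 otherwise carry over, with the winning region for the initial credit $x_0$.

Listing all relevant energy levels would take space exponential in the length of the binary weights. A few affine pieces per node suffice instead.

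**Theorem 6.** *Every energy parity game has an energy ReSTel $\mu$ with the following properties.*

1. *For every $x_0\in\mathbb N$, it is winning and maximally permissive for $\mathit{Parity}\wedge\mathit{En}_{x_0}(w)$.*
2. *A winning strategy with memory $M$ follows it under the constant plan $B+nM$, where $B=O(n^2m(h+1)W)$.*
3. *For each node $v$, the finite part of $\mu(v,\cdot)$ consists of at most $h+2$ affine pieces.*
4. *It is computable in polynomial time with the oracle.*

## 7 Limits of Strategy Templates

Fix an initial node. A *shield* assigns a set of permitted edges to each history ending in $V_0$. It is *winning* if this set is nonempty on all histories that obey the shield, and all plays that obey it are winning. A QaSTel with an initial credit defines a shield, and so does a ReSTel with a plan. A family of winning shields is *exhaustive* if every winning strategy obeys one of them.

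**Theorem 7.**

*(a) Some one-node mean-payoff game has no countable exhaustive family.*

*(b) Some two-node co-Büchi game has no exhaustive family $(S_\gamma)_{\gamma\in\mathbb N^{\mathbb N}}$ for which all sets $\{\gamma:e\in S_\gamma(H)\}$ are Borel.*

*(c) For all $k\ge1$ and $h\ge0$, Player 0 wins some game with objective $\Phi$ and priorities in $[0;2h]$ in which every winning strategy uses $k(h+1)$ different edges at one node.*

By (a), no template with only an integer parameter is both winning and maximally permissive for all mean-payoff games. By (b), the entries of plans cannot be confined to a fixed countable ordinal, since such plans are coded by integer sequences.

By (c), a winning template with one linearly ordered threshold per edge and mode needs $k(h+1)$ modes, however its credit is updated. Indeed, always choosing a fixed edge of least threshold uses one edge per node and mode.

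## A Missing Proofs

The *residual* of a strategy after a history is its behaviour from that history on. Residuals of a winning strategy along its own histories are winning. For energy objectives, they win with the current energy level as credit.

### A.1 Proof of Lemma 1

Let $j$ be the largest level that occurs infinitely often. From some time on, all levels are at most $j$, so no even priority above $2j$ occurs. By (S), the tuple $(c_t)_{\ge j}$ is then non-increasing, and it decreases at each odd priority above $2j$. Tuples of ordinals are well-ordered. So eventually $(c_t)_{\ge j}$ is constant and all priorities are at most $2j$.

From then on, every step in a mode $(j,i)$ is plain or a milestone, and plain steps satisfy $0\le x'\le x+w_i(e)$. If such a phase lasted forever, $w_i(\rho[0;t])$ would be bounded below. Then (1) would hold for large $t$, a contradiction. Hence each visit to level $j$ advances through the modes up to $(j,k)$ and then moves to $(0,1)$.

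If $j=0$, the modes cycle and eventually all priorities are $0$. If $j>0$, level $j$ is entered from below infinitely often. This happens only by an edge of priority $2j$, and it leads to mode $(j,1)$.

In both cases the parity objective holds, and each $i$ has milestones with arbitrarily large $\tau$. At such a milestone the average of $w_i$ is at least $-1/(\tau+1)$. So $\mathit{MP}(w_i)$ holds. ∎

### A.2 Proof of Proposition 1

We show by induction that $c_t$ exists and $a(q_t,v_t)\le c_t$, as long as Player 0 chooses active edges. This holds at $t=0$, because all entries of $c_0$ are at least $B$.

If $v_t\in V_0$, an edge of least value is active. The edge $e$ actually taken satisfies $a(q_t,e)\le c_t$, either because it is active or because $v_t\in V_1$. By closedness and (M), $a(q_{t+1},v_{t+1})$ is finite and may follow $c_t$. Its entries lie in $A_{t+1}$, so $c_{t+1}$ exists and is at least this value. Lemma 1 shows that the play satisfies $\Phi$. ∎

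### A.3 Proof of Lemma 2

The argument is the same for both objectives.

(a) Suppose the claim fails. Let $\sigma$ win $\Gamma_{j+1}$ from a node of $U\setminus Z$. Let $J$ be the set of inner edges of $\Gamma_{j+1}$ that are not exits of $\Gamma_j[Z]$. They have priority at most $2j+1$ and end in $U\setminus Z$.

After any $\sigma$-history within $J$, the residual wins $\Gamma_{j+1}$ but not $\Gamma_j[Z]$. It can lose the latter only at a newly forbidden edge. So the history has a $\sigma$-extension within $J$ whose last edge has priority $2j+1$. Repeating this gives an infinite $\sigma$-play of $\Gamma_{j+1}$ that violates parity, a contradiction.

(b) Enlarging $Z$ only turns edges into exits, so the sets $Z_s$ increase. By (a), they increase strictly until they equal $U$.

Let $r_j(v)=s$, and use a strategy that wins $\Gamma_j[Z_{s-1}]$ from $v$. Along inner edges the play avoids $Z_{s-1}$. It stays in $Z_s$, because residuals are winning. These edges are therefore inner in $\Gamma_j$.

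An exit taken by the play is of one of three kinds, and each is an exit of $\Gamma_j$.

- It is an exit of $\Gamma_{j+1}$. If its priority is at least $2j+2$, the index $\lambda$ is the same in both games. Otherwise it decreases $r_{\ge j+1}$, and hence $r_{\ge j}$.
- It has priority $2j+2$ and preserves $r_{\ge j+1}$.
- It has priority at most $2j+1$, preserves $r_{\ge j+1}$, and ends in $Z_{s-1}$. Then it decreases $r_{\ge j}$.

So the strategy wins $\Gamma_j$ from $v$. ∎

### A.4 Proof of Theorem 1

For $v\in U$ and a mode $q$ of level $j$, put $\mu(q,v)=(r_{\ge j}(v);f_q(v))$. Comparing (2) with the table of rules gives the following.

> (∗) For $e=(u,v)$ with $v\in U$, the value $a^*(q,e)$ is the least credit that $\mu(q',v)$ may follow for every compatible step type, where $q'$ is the next mode.

**Closedness.** We claim that $a^*(q,u)\le\mu(q,u)$ for $u\in U$. Since $f_q$ is a solution, it suffices to show $a^*(q,e)\le\mu(q,u)$ for two kinds of edges $e=(u,v)$.

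For an inner edge of $\Gamma_j$ with $f_q(v)\le f_q(u)+w_i(e)$, this follows from the first case of (2). For an exit, the three cases of (2) have, respectively,
$$r_{\ge j}(v)<r_{\ge j}(u),\qquad r_{\ge\ell}(v)\le r_{\ge\ell}(u),\qquad r_{\ge\ell}(v)<r_{\ge\ell}(u).$$
Each gives the required inequality.

The claim, (∗) and (M) show that $a^*$ is closed with finite node values on $U$. By Proposition 1, it is winning. This argument applies to any set in place of $U$ and any $r$, provided each $f_q$ is a solution of $\Gamma_j$ that is finite on that set.

**Minimality.** Let $a$ be closed. From a pair $(q,v)$ with $a(q,v)<\infty$, let $\sigma$ start in mode $q$ and always choose an edge of least value. Along its plays, the values $a(q_t,v_t)$ are finite and each may follow the previous one. By Lemma 1, $\sigma$ wins, so $v\in U$.

We prove the following by downward induction on $\ell$. The case $\ell=h+1$ is trivial.

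> $(C_\ell)$ If $q$ has level at most $\ell$ and $a(q,v)<\infty$, then $r_{\ge\ell}(v)\le a(q,v)_{\ge\ell}$.

Call such a pair $(q,v)$ *$\ell$-tight* if equality holds. We first make an observation, assuming $(C_\lambda)$ for all $\lambda\ge\ell$.

> (O) Let $(q,u)$ be $\ell$-tight, let $e=(u,v)$ satisfy $a(q,e)\le a(q,u)$, and let $q'$ be a possible next mode. Then $e$ is an exit of $\Gamma_\ell$, or $e$ is inner in $\Gamma_\ell$ and $(q',v)$ is $\ell$-tight.

To see this, put $\lambda=\max(\ell,\lfloor p(e)/2\rfloor)$. Closedness, (S) and $(C_\lambda)$ give
$$r_{\ge\lambda}(v)\le a(q',v)_{\ge\lambda}\le a(q,u)_{\ge\lambda}=r_{\ge\lambda}(u).$$
If either inequality is strict, $e$ is an exit. Otherwise $p(e)\ne2\lambda+1$. So either $p(e)=2\lambda>2\ell$ and $e$ is an exit, or $p(e)\le2\ell$ and the second alternative holds.

Now assume $(C_\lambda)$ for all $\lambda>j$. For $(C_j)$, it suffices to consider $(j+1)$-tight pairs $(q,v)$ of level at most $j$. We show by induction on $s$ that $v\in Z_s$ if digit $j$ of $a(q,v)$ is at most $s$. This is vacuous for $s=-1$.

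Play $\sigma$ from such a pair. By (O), the next edge is an exit of $\Gamma_{j+1}$, or it is inner there and preserves $(j+1)$-tightness. In the second case there are three possibilities.

- Its priority is $2j+2$. Then it is an exit of $\Gamma_j[Z_{s-1}]$.
- Its priority is $2j+1$. By (S), the level stays at most $j$ and digit $j$ drops below $s$. By induction the edge ends in $Z_{s-1}$, so it is an exit.
- Its priority is at most $2j$. Then it is not forbidden, and by (S) the new pair satisfies the same hypotheses.

So no forbidden edge of $\Gamma_j[Z_{s-1}]$ is taken, and infinite plays satisfy $\Phi$. Hence $v\in Z_s$, which proves $(C_j)$.

Finally, fix $q=(j,i)$. Let $g(v)$ be the last entry of $a(q,v)$ if $(q,v)$ is $j$-tight, and $\infty$ otherwise. By (O) and the rule for plain steps, $g$ is a solution of $\Gamma_j$ for $w_i$. So $g\ge f_q$, and $a(q,v)\ge\mu(q,v)$ on $U$.

If $a(q,e)$ is finite, closedness and (M) now show that $\mu(q',v)$ may follow it for every compatible step type. By (∗), $a(q,e)\ge a^*(q,e)$. ∎

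### A.5 Proof of Theorem 2

Let $\pi$ be winning, and let $T$ be the countable set of $\pi$-histories from $U$.

**Priority digits.** For $H,H'\in T$, write $H'\prec_\ell H$ if $H'$ extends $H$ by a nonempty path whose largest priority is $2\ell+1$. An infinite descending chain would give a $\pi$-play violating parity. So
$$\alpha_\ell(H)=\sup\{\alpha_\ell(H')+1:H'\prec_\ell H\}$$
defines a countable ordinal. If $He\in T$ and $p(e)\le2\ell+1$, then $\alpha_\ell(He)\le\alpha_\ell(H)$. The inequality is strict if $p(e)=2\ell+1$.

**Last entry.** Let $H$ end in mode $(j,i)$, in a phase that started at time $\tau$. Consider its continuations in $T$ that consist of plain steps. An infinite one would fail (1) forever, so its limsup average for $w_i$ would be at most $-1/(\tau+1)$. This is impossible, and by König's lemma there are only finitely many such continuations.

Let $\xi(H)$ be the maximum of $-w_i$ over them, including the empty one. For a plain step $e$ with $He\in T$, we have $\xi(He)\le\xi(H)+w_i(e)$.

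**The plan.** Put
$$b(H)=\big(B+\alpha_h(H),\dots,B+\alpha_j(H);\ B+\xi(H)\big).$$
Ordinal addition is strictly increasing in its right argument. By the inequalities above, $b(He)$ may therefore follow $b(H)$ for each step type.

Take any plan in which $A_t$ contains the entries of $b(H)$ for the finitely many $H\in T$ of length at most $t$. By induction and (M), the credit after $H$ exists and is at least $b(H)$. All entries of $b(H)$ are at least $B$, so every edge of finite value is active. The edges chosen by $\pi$ end in $U$, so $\pi$ follows $a$.

**Finite memory.** Suppose $\pi$ has memory $M$. Its product with $G$ has at most $nM$ states. In the part reachable from $U$, no closed walk has negative $w_i$-weight or an odd largest priority. Hence $\alpha_\ell<nM$ and $\xi\le nMW$. All entries of $b$ then lie in $[0;B+nMW]$. ∎

### A.6 Proof of Lemma 3

(a) Build a game $G'$ with nodes $(u,i)$ and $(e,i)$, for $u\in V$, $e\in E$ and $i\in[1;k]$. At $(u,i)$, the owner of $u$ chooses $e=(u,v)$ and moves to $(e,i)$, with weight $w_i(e)$ and priority $p(e)$. Player 1 then has two edges of priority $0$. One leads to $(v,i)$ with weight $0$. The other, a *switch*, leads to $(v,(i\bmod k)+1)$ with weight $k(n+m)W$.

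We claim that Player 0 wins $\Phi$ from $v$ if and only if she wins $\mathit{Parity}\wedge\mathit{MP}_{\inf}$ in $G'$ from $(v,1)$.

Suppose she wins $G'$. In $G$, she simulates her strategy and decides the switches herself. If the last switch was at time $\tau$ (initially $0$), she switches at the first $t>\tau$ with $w_i(\rho[0;t])\ge-t/(\tau+1)$. Such a time exists, since otherwise the simulated play would have negative mean payoff. Thus every index is served infinitely often, and all $\mathit{MP}(w_i)$ hold. Parity is inherited from the simulated play.

Suppose she does not win $G'$. Fix a positional strategy of Player 1 as in (K3). Consider a reachable strongly connected subgraph of the remaining graph whose largest priority is even. All its cycles are negative. Otherwise Player 0 could win by repeating a nonnegative cycle, with ever rarer detours through the largest priority. In particular the subgraph contains no switch, since a simple cycle through a switch is nonnegative.

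Let Player 1 simulate this strategy in $G$. If a resulting play satisfies parity, the edges that its simulation takes infinitely often form such a subgraph. The index $i$ is then eventually constant, and the limsup average of $w_i$ is negative. So the play violates $\Phi$.

(b) We use return edges, as in [6]. To test a credit $x$ at $v_0$, give Player 1 the option, after every edge, of returning to $v_0$ with weight $x$ and priority $2h+2$. If $x$ suffices in the original game, Player 0 wins the new game with credit $x$ by restarting after each return.

Conversely, suppose she wins the new game, and fix a strategy that wins from $v_0$ with the least possible credit $x^*$. Player 1 can return after any nonempty return-free history $H$ of this strategy. Minimality gives $x^*+w(H)+x\ge x^*$. So the strategy wins the original game with credit $x$.

By (K2), binary search on $x$ takes polynomial time with the oracle. ∎

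### A.7 Proof of Theorem 4

Here $h=0$. We grow a set $Z$, initially empty, in rounds $s=0,1,\dots$. Each round uses a local game on $V\setminus Z$. Edges into $Z$ are exits, other edges of priority $0$ are inner, and the rest are forbidden.

A *$K$-solution* is a tuple $(f_1,\dots,f_k)$ of solutions for $w_1,\dots,w_k$ that are finite on the same set, its *domain*, with finite values at most $(K-1)W$. The least $K$-solution is found by running the $k$ value iterations from zero. As soon as one value at a node exceeds $(K-1)W$, we set all its values to $\infty$. Each value increases at most $KW$ times, so this takes time $O(kmKW)$ by (K1).

In round $s$, try $K=1,2,4,\dots$ until the least $K$-solution has a nonempty domain $D$. For $v\in D$, put $r_0(v)=s$ and $f_{(0,i)}(v)=f_i(v)$. Then add $D$ to $Z$. If the domain is empty for some $K\ge n$, stop.

**Running time.** Call $D\subseteq V\setminus Z$ *good* if, for each $i$, Player 0 wins the local game for $\mathit{MP}(w_i)$ from all of $D$ while leaving $D$ only by exits. The domain of a $K$-solution is good. Conversely, by (K1), the least credits on a nonempty good set $D$ form a $|D|$-solution with domain $D$.

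Hence the values found are at most $(n-1)W$. Also, the first successful $K$ has $|D|>K/2$, since otherwise the previous attempt would have succeeded. A successful round thus costs $O(km|D|W)$, and the last round costs $O(kmnW)$. The sets $D$ are disjoint, so the total is $O(knmW)$.

**Correctness.** Define $\Gamma_0$ and the ReSTel (2) using the final set $Z$ in place of $U$. Each $f_{(0,i)}$ is a solution of $\Gamma_0$ that is finite on $Z$. By the closedness argument in A.4, the ReSTel is winning from $Z$. So $Z\subseteq U$.

Suppose $Z\ne U$. By Lemma 2(a), the set of nodes in $U\setminus Z$ from which Player 0 wins the game $\Gamma_0[Z]$ of Section 4 is nonempty. Winning strategies stay in this set until an exit, so it is good. This contradicts the stopping condition. Hence $Z=U$, and Theorem 2 gives maximal permissiveness. ∎

### A.8 Proof of Theorem 5

**Winning.** The induction in A.2 is unaffected by freezing. So active edges are always available, and plays that use only active edges satisfy parity. If the plan is never frozen, each $s$ has finitely many alarms, and $\mathit{MP}_{\inf}(w)$ holds.

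If the plan is frozen, only finitely many credits occur. Let $C$ bound their last entries. Call a step *clean* if it is plain and changes no priority digit. A sequence of consecutive clean steps has weight at least $-C$.

Between milestones the level never falls, and each even step raises it. At a fixed level, every other unclean step strictly decreases the tuple of priority digits. So boundedly many unclean steps occur in any stretch without milestones. Milestone times at least double, by (1). There are therefore $O(\log t)$ unclean steps before time $t$, and $w(\rho[0;t])\ge-O(\log t)$. Again $\mathit{MP}_{\inf}(w)$ holds. In particular, $U$ is also the winning region for the liminf objective.

**Maximal permissiveness.** Let $\pi$ win the liminf objective. It also wins the limsup objective, so A.5 applies. For each $s$, the relation on $T$ given by "$H'$ extends $H$ and contains a further $s$-alarm" is well-founded. Its rank $\beta_s$ never increases along a play, and it decreases at each $s$-alarm.

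Add to $A_t$ the ordinals $\beta_s(H)$ for all $s\le t$ and all $H\in T$ of length at most $t$. By induction, counter $s$ is always at least $\beta_s$ of the current history. So the plan is never frozen, and $\pi$ follows the ReSTel as in A.5. ∎

### A.9 Proof of Theorem 6

Let $U$ be the set of nodes won with some finite credit. Construct $r$ and the games $\Gamma_j$ for the energy parity objective, using Lemma 2. For $j\in[0;h+1]$ and $v\in U$, let $f_j(v)$ be the least credit with which Player 0 wins $\Gamma_j$ from $v$ for this objective. Then $f_{h+1}(v)$ is the least winning credit in $G$.

**Gaining energy.** The *surplus* of an inner edge $e=(u,v)$ of $\Gamma_j$ is $f_j(u)+w(e)-f_j(v)$. Turn inner edges of positive surplus into exits, and forbid those of negative surplus.

Player 0 wins the resulting local parity game from each $v\in U$, by playing a strategy that wins $\Gamma_j$ with credit $f_j(v)$. As long as all surpluses have been zero, her energy is $f_j$ of the current node. The next inner edge therefore has nonnegative surplus.

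By (K4), fix a positional strategy that wins this local parity game from all of $U$. Call an edge leaving a node of $U$ *$j$-admissible* if this strategy chooses it or Player 1 owns it. Such an edge is an exit of $\Gamma_j$, or is inner with nonnegative surplus.

For $\ell<j$, consider paths from $v$ made of $j$-admissible inner edges of surplus zero and priority at most $2\ell+1$. Let $g_{j,\ell}(v)$ be the largest number of edges of priority $2\ell+1$ on such a path. Then $g_{j,\ell}(v)<n$, since otherwise such a path would contain a closed walk with odd largest priority. Along each of these edges $g_{j,\ell}$ does not increase, and it decreases at priority $2\ell+1$.

**The template.** Sort the distinct tuples $r_{\ge j}(v)$, for $v\in U$ and $j\in[0;h+1]$, lexicographically, with each proper prefix placed before its extensions. Number them $0,\dots,P-1$ by a function $\iota$, where $P\le n(h+1)+1$. Put
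$$N=W+\max_{j,\,v\in U}f_j(v),\qquad R=NP,\qquad\theta_j(v)=N\,\iota(r_{\ge j}(v))+f_j(v).$$
Then
$$f_{h+1}(v)=\theta_{h+1}(v)<\theta_h(v)<\dots<\theta_0(v)<R.$$

Set $\mu(v,x)=\infty$ if $v\notin U$ or $x<\theta_{h+1}(v)$. Otherwise, the *level* of $(v,x)$ is the least $j$ with $x\ge\theta_j(v)$, and we set
$$\mu(v,x)=(r_{\ge j}(v),z_{j-1},\dots,z_0),\qquad z_\ell=n\,(R-x+f_j(v))+g_{j,\ell}(v).$$

If $j\ge1$, then $f_j(v)\le x<R$. So $n\le z_\ell<n(R+1)$, whereas all digits of $r$ are below $n$. It follows that $\mu(v,\cdot)$ is non-increasing, both within a level and when the level drops. Its finite part has at most $h+2$ affine pieces. By (K2), we can take $B=n(R+1)=O(n^2m(h+1)W)$.

The functions $r$ and $f_j$ are computed using (K2) and Lemma 3(b). The positional strategies are found with the oracle by deleting Player 0 edges one at a time while all of $U$ remains winning. The $g_{j,\ell}$ are longest-path values in graphs without positive cycles. This proves items 3 and 4.

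**Claim.** *Let $(u,x)$ have level $j$, let $e=(u,v)$ be $j$-admissible, and put $x'=x+w(e)$. Then $\mu(v,x')$ is finite and may follow $\mu(u,x)$.*

Suppose first that $e$ is an exit of $\Gamma_j$. Put $\lambda=\max(j,\lfloor p(e)/2\rfloor)$. Either $r_{\ge\lambda}(v)<r_{\ge\lambda}(u)$, or these tuples are equal and $p(e)=2\lambda>2j$. In both cases $\iota(r_{\ge\lambda}(v))<\iota(r_{\ge j}(u))$. Therefore
$$x'\ge N\,\iota(r_{\ge\lambda}(v))+N-W\ge\theta_\lambda(v).$$
So $\mu(v,x')_{\ge\lambda}=r_{\ge\lambda}(v)$, while $\mu(u,x)_{\ge\lambda}=r_{\ge\lambda}(u)$. The rule holds in both cases.

Suppose next that $e$ is inner, with surplus $s\ge0$. Then $x'-f_j(v)=x-f_j(u)+s$, so $(v,x')$ has some level $j'\le j$. The digits from $h$ down to $j$ are unchanged, which settles the case $p(e)=2j$. For $p(e)<2j$ there are three possibilities.

- If $j'<j$, digit $j-1$ falls from at least $n$ to below $n$.
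- If $j'=j$ and $s>0$, digit $j-1$ changes by $-ns+g_{j,j-1}(v)-g_{j,j-1}(u)<0$.
- If $j'=j$ and $s=0$, each $z_\ell$ changes exactly as $g_{j,\ell}$ does.

Each possibility satisfies the rule, which proves the claim.

**Winning.** Start at a node won with credit $x_0$. As in A.2, we maintain that $\mu(v_t,x_t)$ is finite and at most the current credit. By the claim and (M), the admissible edge of Player 0 is active. Every active edge and every edge of Player 1 preserves the invariant.

Finiteness gives $x_t\ge0$ for all $t$. If the largest priority seen infinitely often were $2\ell+1$, the tuple $y_{\ge\ell}$ would eventually never increase and would decrease infinitely often. So parity holds.

**Maximal permissiveness.** Let $\pi$ be winning for the credit $x_0$. Along its plays $x_t\ge f_{h+1}(v_t)$, so $\mu(v_t,x_t)$ is finite. Define $b(H)$ and a plan as in A.5, using all $h+1$ priority digits and no last entry.

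The credit after $H$ is at least $b(H)$, and $b(He)$ may follow $b(H)$. Every finite value of $\mu$ is at most $b(He)$. By (M), the edge $e$ chosen by $\pi$ is active. For memory $M$ we have $\alpha_\ell<nM$, which gives item 2. ∎

### A.10 Proof of Theorem 7

(a) Take one Player 0 node with loops of weights $0$ and $-1$, and winning shields $S_1,S_2,\dots$. We build a play in stages. Repeating the negative loop forever loses, so in stage $s$ we can repeat it until the history disobeys $S_s$. We then take the zero loop, at least once, until the average is at least $-1/s$. The resulting play satisfies $\mathit{MP}(w)$. It defines a winning strategy that obeys none of the shields.

(b) In each round, Player 1 chooses one of two edges of priority $0$, read as a bit. Player 0 then returns along an edge of priority $0$ or $1$.

For a tree $\mathcal T\subseteq\mathbb N^{<\omega}$, let $\pi_{\mathcal T}$ choose priority $1$ exactly when the bits so far are $0^{n_1}1\cdots0^{n_s}1$ with $(n_1,\dots,n_s)\in\mathcal T$. The map $\mathcal T\mapsto\pi_{\mathcal T}$ is continuous, and $\pi_{\mathcal T}$ wins exactly when $\mathcal T$ has no infinite branch. The set of such trees is not analytic [17, Sect. 27.A]. Hence the set of winning strategies is not analytic.

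For a family as in the statement, the set $\{(\gamma,\pi):\pi\text{ obeys }S_\gamma\}$ is Borel, being an intersection of one Borel condition per history. Its projection to strategies is analytic, so it cannot be the set of winning strategies.

(c) Player 0 owns one node $z$. For each $(j,i)\in[0;h]\times[1;k]$, an edge of priority $0$ and zero weights leads from $z$ to a Player 1 node $(j,i)$. That node has the following edges back to $z$.

- A *stay* edge has priority $\max(2j-1,0)$, weight $0$ for $w_i$, and weight $-1$ for all other weight functions.
- If $j<h$, a *raise* edge has priority $2j+2$ and all weights $-1$.

Player 0 wins by keeping a pair $(j,i)$ in memory and moving to that node. After a raise edge, she changes the pair to $(j+1,1)$. After a stay edge, she advances it as in a milestone step if (1) holds, where $\tau$ is the time of the last update.

Let $j$ be the largest level she uses infinitely often. Eventually no raise edge is taken from level $j$, and all priorities are at most $2j$. Each period spent at $(j,i)$ then has $w_i$-weight zero, so it ends by passing (1). If $j>0$, she re-enters level $j$ at $(j,1)$ infinitely often, through priority $2j$. As in A.1, the play satisfies $\Phi$.

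Now suppose a strategy never moves to some node $(j,i)$ in its plays from $z$. Let Player 1 take the raise edge at levels below $j$ and the stay edge elsewhere. If levels above $j$ are chosen infinitely often, the largest priority seen infinitely often is odd. Otherwise every round eventually has $w_i$-weight $-1$. In both cases the strategy loses. So every winning strategy uses all $k(h+1)$ edges at $z$. ∎
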